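# A SHARP INNER-LOOP THRESHOLD FOR THE VARIABLE METRIC QUASIGRADIENT ALGORITHM WITH POWER-LIKE STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uryas'ev's variable metric algorithm for convex, possibly nonsmooth, stochastic optimization updates a matrix in an inner loop. Its convergence theorem assumes that the step made with the inherited matrix becomes negligible. We drop this assumption and determine how long the inner loop must be. The stepsizes are deterministic and power-like, and the total gain $\tau_s$ of loop $s$ is square summable and at least of order $1/s$. For linearly decreasing inner steps, we give a necessary and sufficient condition on the loop lengths for almost sure convergence on all problems with bounded quasigradients and a sufficiently large restart set. The critical length is $s\tau_s\ln\ln s$. At or below this order, every nonincreasing choice of inner steps fails on a piecewise linear function of two variables, under unbiased noise whose law depends on the past.

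## 1. Introduction

A quasigradient method can learn a preconditioner by applying a second quasigradient method to the preconditioner itself. Uryas'ev developed this idea for nonsmooth deterministic [8] and stochastic [9] problems. Rules of this kind are now called hypergradient descent [1,2], and rates for smooth deterministic problems are proved in [3,5]. The stochastic guarantees in [11] concern smooth problems, with either variance reduction or noise that is small relative to the gradient. That paper also has a counterexample, which rests on using one sample for both the step and the matrix update. The algorithm of [9] draws fresh samples and allows persistent noise. However, its convergence theorem contains a hypothesis on the trajectory: the matrix inherited from earlier iterations must produce a step that is negligible compared with the gain of one inner loop.

We ask what happens without this hypothesis. For deterministic power-like stepsizes and the class of problems described in section 3, the answer depends on the length $k_s$ and the total gain $\tau_s$ of the inner loop. If $k_s/(s\tau_s\ln\ln s)\to\infty$ and the inner steps decrease linearly, the algorithm converges almost surely (theorem 1). If this ratio is bounded, it fails on a planar problem with history-dependent noise, whatever nonincreasing inner steps are used (theorem 2). A series test covers the remaining sequences $k_s$. For $\tau_s=1/s$, slightly more than $\ln\ln s$ inner iterations therefore suffice, whereas the hypothesis of [9] can hold on all these problems only if their average number grows faster than $s$ (theorem 3). We know of no earlier necessary condition for convergence of this algorithm.

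The proofs use the usual regret inequality for the matrix, as in [3,5], and the suffix-averaging argument of [7] in the weighted form of [4]. Linearly decreasing steps come from [4,10]. The series test has the form of Prokhorov's criterion for the strong law of large numbers [6].

## 2. Basic idea of the threshold

This section is motivation only. The algorithm minimizes a convex function $f$ by steps $x^{s+1}=x^s-\rho_sH\xi^s$, where $\xi^s$ is a stochastic quasigradient. With $f^*=\min f$ and the Frobenius norm for matrices, the quantity

$$f(x^s)-f^*+\frac{\|\rho_sH\|^2}{2\tau_s}$$

behaves like a sum of potential and kinetic energies. The decay of $\rho_s$ removes a fraction of order $1/s$ of the kinetic energy per iteration. The noise of one inner loop can add about $\tau_s/k_s$. The kinetic energy can therefore settle near $s\tau_s/k_s$, with occasional peaks that are $\ln\ln s$ times higher.

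If these peaks tend to zero, the algorithm should converge. Otherwise $\|\rho_sH\|$ repeatedly reaches the order $\sqrt{\tau_s}$. Such a matrix makes very short steps, but it holds enough energy to raise $f$ by a fixed amount. Our example stores this energy in an off-diagonal entry while the iterates stay in the optimal set, and then releases it.

## 3. Formal description of the algorithm and conditions on its parameters

An oracle answers each query point with a stochastic quasigradient. We call the problem *admissible* if the following conditions hold.

**A1** The function $f:\mathbb R^n\to\mathbb R$ is convex. For some $\delta>0$, the compact convex set $X$ contains $\{x:f(x)\le f(x^0)+\delta\}$, where $x^0$ is the initial point.

**A2** Every answer has norm at most a constant $G$. Its conditional expectation, given all earlier answers, is a subgradient of $f$ at the query point.

We denote the optimal set by $X^*$ and the distance to it by $d(x,X^*)$. The parameters are nonrandom numbers $\rho_s>0$, integers $k_s\ge1$, and inner steps $\lambda_{s0}\ge\dots\ge\lambda_{sk_s}>0$.

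**ALGORITHM 1** (see [9])

**Step 1** Put $s=0$, $H^0=I$, and obtain an answer $\xi^0$ at $x^0$.

**Step 2** Put $H^s_0=H^s$. For $l=0,\dots,k_s$, obtain an answer $\xi^s_l$ at $x^s_l$ and update the matrix:

$$x^s_l=x^s-\rho_sH^s_l\xi^s,\qquad H^s_{l+1}=H^s_l+\lambda_{sl}\,\xi^s_l(\xi^s)^{\mathrm T}.$$

**Step 3** Put $H^{s+1}=H^s_{k_s+1}$. If $x^s_{k_s}\in X$, put $(x^{s+1},\xi^{s+1})=(x^s_{k_s},\xi^s_{k_s})$. Otherwise *restart*: put $(x^{s+1},\xi^{s+1})=(x^0,\xi^0)$.

**Step 4** Increase $s$ by one and go to step 2.

Define

$$\eta_{sl}=\rho_s\lambda_{sl},\qquad S_{sl}=\sum_{i=l}^{k_s}\eta_{si},\qquad \tau_s=S_{s0},\qquad m_s=\rho_s^2/\tau_s.$$

In [9] the loop length is prescribed through a number $\varepsilon_s$. The choice $\varepsilon_s=\sum_{l<k_s}\eta_{sl}$ gives exactly the algorithm above. Since the inner steps do not increase,

$$\tau_s/2\le\varepsilon_s\le\tau_s. \tag{1}$$

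The hypothesis that we drop is condition (14) of [9]:

$$\rho_s\|H^s\xi^s\|/\varepsilon_s\to0\quad\text{a.s.} \tag{2}$$

Throughout, the stepsizes are *power-like*, which means that

$$s\Big(1-\frac{\rho_{s+1}}{\rho_s}\Big)\to a>\frac12,\qquad s\Big(1-\frac{\tau_{s+1}}{\tau_s}\Big)\to b\in\Big(\frac12,1\Big],\qquad \inf_{s\ge1}s\tau_s>0. \tag{3}$$

For pure powers, these are exactly the exponents allowed by the summability conditions on $\rho_s$ and $\varepsilon_s$ in [9]. Condition (3) gives $\tau_s=s^{-b+o(1)}$, so $\sum\tau_s^2<\infty$. It also gives

$$s(m_s/m_{s+1}-1)\to2a-b>0. \tag{4}$$

Each of $\rho_s,\tau_s,m_s$ eventually decreases to zero and changes by a bounded factor between $s$ and $2s$. No regularity is required of $k_s$.

Let $I_j=\{s:2^j\le s<2^{j+1}\}$. A positive sequence $\{p_s\}$ *satisfies condition P* if

$$\sum_{j}\exp\Big(-c\Big/\sum_{s\in I_j}p_s\Big)<\infty\quad\text{for every }c>0.$$

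We apply this test to $\tau_s/k_s$ and to

$$\beta_s=\sum_{l<k_s}\frac{\eta_{sl}^2}{S_{s,l+1}}+\eta_{sk_s}.$$

For the linearly decreasing steps

$$\eta_{sl}=\frac{2\tau_s(k_s+1-l)}{(k_s+1)(k_s+2)}, \tag{5}$$

each of the $k_s+1$ terms of $\beta_s$ is at most $8\tau_s/((k_s+1)(k_s+2))$. Hence $\beta_s\le8\tau_s/k_s$. For equal steps, $\beta_s\le\tau_s(2+\ln k_s)/k_s$.

Below, $c$ and $C$ denote positive nonrandom constants that may change from line to line.

## 4. Convergence of the algorithm with long inner loops

**THEOREM 1**

*Let (3) hold and let $\{\beta_s\}$ satisfy condition P. Then on every admissible problem, almost surely, algorithm 1 restarts finitely often, $d(x^s,X^*)\to0$, and $\rho_s\|H^s\|/\sqrt{\tau_s}\to0$.*

*Proof*

Put

$$F_s=f(x^s)-f^*,\qquad K_s=\tfrac12m_s\|H^s\|^2,\qquad W_s=F_s+K_s.$$

Since $x^s\in X$, the values $F_s$ are bounded by a constant. Let $\Delta$ be the diameter of $X$. Let $E_s$ denote conditional expectation given the answers received before iteration $s$. These answers determine $x^s$, $\xi^s$ and $H^s$.

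Within one iteration we omit $s$ from $k_s,\eta_{sl},S_{sl},x^s_l,\xi^s_l$. Let $g_l\in\partial f(x_l)$ be the conditional mean of $\xi_l$ in A2. Every query point, and hence also $x^s$, has a subgradient of norm at most $G$. Define

$$\bar f_i=S_i^{-1}\sum_{l=i}^k\eta_lf(x_l).$$

The matrices $Q_l=\rho_sH^s_l$ satisfy $\|Q_l\|\le\sqrt{2\tau_sK_s}+G^2\tau_s=:\pi_s$. Consequently,

$$\|x_l-x^s\|\le G\pi_s,\qquad \pi_s^2\le C\tau_s(1+K_s). \tag{6}$$

**LEMMA 1**

*With $D_s=\tau_s^{-1}\sum_{l=0}^k\eta_l\langle\xi_l-g_l,x^s-x_l\rangle$, we have*

$$\bar f_0+\frac{m_s}{m_{s+1}}K_{s+1}\le f(x^s)+K_s+\tfrac12G^4\beta_s+D_s.$$

*Proof*

Since $Q_l\xi^s=x^s-x_l$, step 2 gives

$$\|Q_{l+1}\|^2\le\|Q_l\|^2+2\eta_l\langle\xi_l,x^s-x_l\rangle+G^4\eta_l^2.$$

Sum over $l=0,\dots,k$ and divide by $2\tau_s$. Then use $\langle g_l,x^s-x_l\rangle\le f(x^s)-f(x_l)$ and $\sum_l\eta_l^2\le\tau_s\beta_s$. □

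**LEMMA 2**

*The variable $Y_s=f(x_k)-\bar f_0$ satisfies $|Y_s|\le G^4\tau_s$ and*

$$E_sY_s\le\tfrac12G^4\beta_s-\frac{\tau_s\|\xi^s\|^2F_s^2}{8\Delta^2}+C\tau_s^2(1+K_s).$$

*Proof*

Put $q=\|\xi^s\|^2$. Then $x_{l+1}=x_l-q\eta_l\xi_l$. Thus $\|x_k-x_l\|\le G^3\tau_s$, which proves the first claim.

For $i<k$, let $\mu_i=1/S_{i+1}-1/S_i=\eta_i/(S_iS_{i+1})$. The identity $S_i\bar f_i=\eta_if(x_i)+S_{i+1}\bar f_{i+1}$ yields

$$Y_s=\sum_{i<k}(\bar f_{i+1}-\bar f_i)=\sum_{i<k}\mu_i\sum_{l=i}^k\eta_l\big(f(x_l)-f(x_i)\big).$$

For $l\ge i$, convexity and A2 give $E_s[f(x_l)-f(x_i)]\le E_s\langle\xi_l,x_l-x_i\rangle$. With $\zeta_i=\sum_{l=i}^k\eta_l\xi_l$, expansion of the square gives

$$\sum_{l=i}^k\eta_l\langle\xi_l,x_l-x_i\rangle=\frac q2\Big(\sum_{l=i}^k\eta_l^2\|\xi_l\|^2-\|\zeta_i\|^2\Big).$$

The $\mu_i$ telescope, so $\sum_{i<k}\mu_i\sum_{l\ge i}\eta_l^2\le\beta_s$. Therefore

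$$E_sY_s\le\tfrac12G^4\beta_s-\frac q2\sum_{i<k}\mu_iE_s\|\zeta_i\|^2. \tag{7}$$

Fix $x^*\in X^*$. By convexity and (6),

$$\langle g_l,x^s-x^*\rangle\ge f(x_l)-f^*-G^2\pi_s\ge F_s-2G^2\pi_s.$$

Hence $\Delta\, E_s\|\zeta_i\|\ge S_i(F_s-2G^2\pi_s)_+$. By (1), $\sum_{i<k}\mu_iS_i^2\ge\sum_{i<k}\eta_i\ge\tau_s/2$. Jensen's inequality now gives

$$\sum_{i<k}\mu_iE_s\|\zeta_i\|^2\ge\frac{\tau_s}{2\Delta^2}(F_s-2G^2\pi_s)_+^2\ge\frac{\tau_s}{2\Delta^2}\Big(\frac{F_s^2}2-4G^4\pi_s^2\Big).$$

Insert this in (7) and use (6). □

Let $R_s$ be the indicator of a restart at the end of iteration $s$. Put $U_j=W_{2^j}$ and $\psi(z)=\min\{z/2,(z/2)^4\}$ for $z\ge0$. The function $\psi$ is continuous and increasing, and $F_s^4+K_s\ge\psi(W_s)$.

**LEMMA 3**

*Almost surely, there are numbers $e_j\to0$ such that, for all large $j$ and $2^j\le r\le t\le2^{j+1}$,*

$$W_t+c2^{-j}\sum_{r<s<t}\psi(W_s)+\frac\delta2\sum_{r\le s<t}R_s\le W_r+e_j(1+U_j). \tag{8}$$

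*Proof*

Let $E'_s$ denote conditional expectation just before the last answer of iteration $s-1$. At that moment $x^s$ and $R_{s-1}$ are known. If $R_{s-1}=0$, then $E'_s\xi^s\in\partial f(x^s)$, so $E'_s\|\xi^s\|^2\ge F_s^2/\Delta^2$. In either case,

$$\tau_sF_s^2E'_s\|\xi^s\|^2\ge\tau_sF_s^4/\Delta^2-C\tau_sR_{s-1}. \tag{9}$$

Each of the sequences

$$Y_s-E_sY_s,\qquad \tau_sF_s^2\big(E'_s\|\xi^s\|^2-\|\xi^s\|^2\big)$$

consists of martingale differences bounded by $C\tau_s$. Both series therefore converge a.s.

By A1, $f(x^{s+1})\le f(x_k)-\delta R_s$. Combine this with lemmas 1 and 2, (4), (9), and $\tau_s\ge c/s$. For large $s$ we obtain

$$\begin{aligned}W_{s+1}\le{}&W_s-\frac cs(F_s^4+K_{s+1})-\delta R_s+C\tau_sR_{s-1}\\&+G^4\beta_s+C\tau_s^2(1+K_s)+D_s+N_s,\end{aligned} \tag{10}$$

where $\sum N_s$ converges a.s.

Put $B_j=\sum_{s\in I_j}\beta_s$. Condition P implies $B_j\to0$. For $s\in I_j$, define

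$$\hat D_s=D_s\,\mathbf 1\{K_s\le2(1+U_j)\}/(1+U_j).$$

By (6), $\hat D_s$ is a sum of martingale differences bounded by $C\eta_{sl}/\sqrt{\tau_s}$. Over $I_j$, the squares of these bounds sum to at most $CB_j$. The maximal Azuma–Hoeffding inequality gives, for every $\epsilon>0$,

$$\Pr\Big(\max_{t\in I_j}\Big|\sum_{s=2^j}^t\hat D_s\Big|>\epsilon\Big)\le2\exp(-c\epsilon^2/B_j).$$

By condition P and the Borel–Cantelli lemma, these maxima tend to zero a.s.

Now sum (10) over $r\le s<t$. For large $j$, the terms $C\tau_sR_{s-1}$ sum to at most $C\tau_r+\frac\delta2\sum_{r\le s<t}R_s$. We obtain (8), with $e_j\to0$ not depending on $r$ or $t$, provided that $K_s\le2(1+U_j)$ for $2^j\le s<t$.

Once $e_j\le1$, inequality (8) with $r=2^j$ gives $K_t\le W_t\le2U_j+1$. The proviso thus holds throughout the block, by induction on $t$. □

Taking $t=2^{j+1}$ in (8) shows that $W_r\ge U_{j+1}-e_j(1+U_j)$ for every $r\in I_j$. Applying (8) to the whole block then gives

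$$U_{j+1}+c\,\psi\big((U_{j+1}-e_j(1+U_j))_+\big)\le U_j+e_j(1+U_j). \tag{11}$$

Since $\psi(z)\ge z/2-1$, it follows that

$$U_{j+1}\le\frac{U_j+c}{1+c/2}+e_j(1+U_j).$$

Hence $U=\limsup U_j$ is finite. Passing to the limit in (11) along a subsequence with $U_{j+1}\to U$, we find $U+c\psi(U)\le U$. Thus $U=0$.

By (8), $W_s\to0$ and late blocks contain no restarts. Finally, $F_s\to0$ implies $d(x^s,X^*)\to0$ because $X$ is compact. □

## 5. Divergence of the algorithm with short inner loops

**THEOREM 2**

*Let (3) hold and suppose that $\{\tau_s/k_s\}$ does not satisfy condition P. For every $\alpha\in(0,1)$ there is an admissible problem with*

$$f(u,v)=L|u|+\kappa(|v|-1)_+,\qquad X=[-2,2]^2,\qquad x^0=0, \tag{12}$$

*where $L,\kappa>0$ and the oracle depends on the past, with the following property. With probability at least $1-\alpha$, algorithm 1 restarts infinitely often and*

$$\limsup_{s\to\infty}d(x^s,X^*)=1,\qquad \limsup_{s\to\infty}\rho_s\|H^s\|/\sqrt{\tau_s}\le\alpha.$$

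*Proof*

Let $\sigma_{sl}\in\{-1,1\}$ and $\omega_s\in\{0,1\}$ be independent fair coins. We shall choose a parity and call the iterations of that parity *active*. Let $J_j$ be the set of active indices in $I_j$, and put

$$Z_j=\sqrt{m_{2^{j+1}}}\sum_{s\in J_j}\sum_{l<k_s}\lambda_{sl}\sigma_{sl}.$$

These variables are independent. By (1) and the Cauchy–Schwarz inequality, $m_s\sum_{l<k_s}\lambda_{sl}^2\ge\tau_s/(4k_s)$. Hence the variance of $Z_j$ satisfies

$$\Sigma_j^2\ge c\sum_{s\in J_j}\tau_s/k_s. \tag{13}$$

**LEMMA 4**

*For a suitable parity and every sufficiently small $\theta>0$, almost surely $|Z_j|\ge2\theta$ for infinitely many $j$.*

*Proof*

For positive $A,A'$ we have $e^{-c/(A+A')}\le e^{-c/(2A)}+e^{-c/(2A')}$. The failure of condition P and (13) therefore give a parity for which $\sum_j\exp(-4\theta^2/\Sigma_j^2)=\infty$ whenever $\theta$ is small. The series still diverges when restricted to indices with $\Sigma_j\ge1/j$.

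For large $j$, every coefficient of $Z_j$ is at most $\max_{s\in I_j}\sqrt{\tau_s}\le2^{-j/4}$. The standard normal tail at $z\ge0$ is at least $ce^{-z^2}$. For large $j$ with $\Sigma_j\ge1/j$, the Berry–Esseen inequality thus gives

$$\Pr(Z_j\ge2\theta)\ge c\exp(-4\theta^2/\Sigma_j^2)-Cj2^{-j/4}.$$

The second Borel–Cantelli lemma applies. □

Fix such a $\theta\le\alpha/5$, and in (12) take

$$L=\max\{1,1/\lambda_{00}\},\qquad \kappa=\theta^2/3200.$$

Then $X^*=\{0\}\times[-1,1]$, and A1 holds with $\delta=\kappa$. Put $\varphi(v)=\kappa\,\mathrm{sign}(v)\mathbf 1\{|v|>1\}$. We shall use the fact that

$$(\gamma,\varphi(v))\in\partial f(0,v)\quad\text{whenever }|\gamma|\le1. \tag{14}$$

*The initial iteration.* The oracle returns $\xi^0=(\gamma^0,0)$, where $\gamma^0=1/(L\lambda_{00})\le1$. At $x^0_0=(-\rho_0\gamma^0,0)$ it returns the gradient $(-L,0)$. This gives $H^0_1=\mathrm{diag}(0,1)$ and $x^0_1=0$. The remaining answers of this iteration are zero, so $x^1=\xi^1=0$.

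In the stages below, an answer has a nonzero first coordinate only in iterations with $\xi^s=0$. Such iterations change neither the point nor the matrix. The first row of the matrix therefore stays zero, and every query point has $u=0$. Write $x^s=(0,v^s)$ and $\xi^s=(\gamma^s,y^s)$. Let $(h,w)$ be the second row of the matrix, and let $y^s_l$ be the second coordinate of $\xi^s_l$. Step 2 becomes

$$\begin{gathered}v^s_l=v^s-\rho_s(h^s_l\gamma^s+w^s_ly^s),\\ h^s_{l+1}=h^s_l+\lambda_{sl}y^s_l\gamma^s,\qquad w^s_{l+1}=w^s_l+\lambda_{sl}y^s_ly^s.\end{gathered} \tag{15}$$

The oracle works in cycles $\nu=1,2,\dots$. Each cycle starts with $\xi^s=0$ and $|v^s|\le1/4$, and has three stages. If a stage is *abandoned*, as specified below, the oracle returns exact subgradients forever.

Cycle $\nu$ uses a large nonrandom number $T_\nu$, chosen at the end of the proof. In particular, for $s\ge T_\nu$ the sequences $\rho_s,\tau_s,m_s$ decrease and $\sqrt{\tau_s}\le\theta/16$.

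*Stage 1: waiting.* All answers are zero until the first inactive $s\ge T_\nu$ with $\sqrt{m_s}(|h^s|+|w^s|)<\theta$. Nothing moves during this stage. It ends because $m_s\to0$.

*Stage 2: storing energy.* In an inactive iteration, all answers are zero except the last, which is $(\gamma^{s+1},0)$. The sign $\gamma^{s+1}=\pm1$ is chosen so that $\gamma^{s+1}h^sv^s\ge0$. In an active iteration, the answers are $(0,\gamma^s\sigma_{sl})$ for $l<k_s$, and the last answer is zero.

Thus $\xi^s=0$ at inactive indices and $w$ does not change. At active indices, (15) gives

$$h^{s+1}=h^s+\sum_{l<k_s}\lambda_{sl}\sigma_{sl},\qquad v^{s+1}=v^s-\rho_sh^s\gamma^s-z_s, \tag{16}$$

where $z_s=\gamma^s\sum_{l<k_s}\eta_{sl}\sigma_{sl}$. The stage is abandoned if a partial sum of its $z_s$ exceeds $1/8$ in absolute value. Otherwise it ends at the first $t$ with $\sqrt{m_t}|h^t|\ge\theta$.

**LEMMA 5**

*The answers in stage 2 satisfy A2. The stage is abandoned with probability at most $64\sum_{s\ge T_\nu}\tau_s^2$. Otherwise it ends a.s., with*

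$$\xi^t=0,\qquad \theta\sqrt{\tau_t}\le\rho_t|h^t|\le2\theta\sqrt{\tau_t},\qquad \rho_t|w^t|\le\theta\sqrt{\tau_t}. \tag{17}$$

*Proof*

The $z_s$ are martingale differences bounded by $\tau_s$. Kolmogorov's maximal inequality gives the probability bound.

The displacement $-\rho_sh^s\gamma^s$ has size less than $\theta\sqrt{\tau_s}\le1/4$, and points towards zero when $v^s\ne0$. It cannot increase a positive $v$, and it cannot carry $v$ from $(-\infty,1/4]$ above $1/4$. Until abandonment, consecutive $z_s$ sum to at most $1/4$ in absolute value. Summing (16) from the last index at which $v\le1/4$ therefore gives $v^s\le1/2$. Symmetrically, $v^s\ge-1/2$. All query points thus have $|v^s_l|\le1/2+\tau_s\le1$, and A2 follows from (14).

If the stage lasted forever, then for all large $j$ we would have

$$|Z_j|=\sqrt{m_{2^{j+1}}}\,\big|h^{2^{j+1}}-h^{2^j}\big|<2\theta.$$

By lemma 4, this has probability zero.

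Since $m_s$ decreases, the stage can end only just after an active iteration. Hence $\xi^t=0$ and $\sqrt{m_t}|h^t|\le\theta+\sqrt{\tau_{t-1}}\le2\theta$. The bound on $w^t$ comes from stage 1. □

*Stage 3: releasing energy.* Put $\chi=-\mathrm{sign}(h^t)$ and $M=\lceil200/(\theta\sqrt{\tau_t})\rceil$. From iteration $t$ until a restart, the answers are

$$\xi^s_l=(0,\varphi(v^s_l))\quad(l<k_s),\qquad \xi^s_{k_s}=\big(\chi\mathbf 1\{\xi^s=0\},\ 2\omega_{s+1}\varphi(v^s_{k_s})\big).$$

They satisfy A2 by (14). The stage is abandoned if $M$ iterations pass without a restart.

**LEMMA 6**

*The probability of abandoning stage 3 has an upper bound that tends to zero as $T_\nu\to\infty$. For large $T_\nu$, throughout the stage,*

$$\rho_t|h|\le3\theta\sqrt{\tau_t},\qquad \rho_t|w|\le2\theta\sqrt{\tau_t},\qquad |v^s_{k_s}-v^s|\le4\theta\sqrt{\tau_t}. \tag{18}$$

*Proof*

By (3), $M=O(\sqrt t)$. For large $T_\nu$ we thus have $\rho_t/2\le\rho_s\le\rho_t$ for $t\le s\le t+M$. All second coordinates of answers have size at most $2\kappa\le1$. By (15), the total change of each of $\rho_th$ and $\rho_tw$ is at most

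$$4\kappa M\tau_t\le1600\,\kappa\sqrt{\tau_t}/\theta=\theta\sqrt{\tau_t}/2.$$

With (17), this proves (18). It also shows that $h$ keeps its sign and that $\rho_t|h|\ge\theta\sqrt{\tau_t}/2$. Since $\gamma^s\in\{0,\chi\}$, we obtain

$$v^s_{k_s}-v^s\ge\theta\sqrt{\tau_t}\,\big(|\gamma^s|/4-4\kappa\big). \tag{19}$$

Suppose that no restart occurs and that at least $M/3$ of the coins $\omega_{t+1},\dots,\omega_{t+M-2}$ are zero. If $\omega_s=0$, then $y^s=0$. In that case either $\gamma^s\ne0$, or $\xi^s=0$ and hence $\gamma^{s+1}\ne0$. Thus $\gamma^s\ne0$ for at least $M/6$ indices in $[t,t+M-1]$. Summing (19) gives

$$v^{t+M}-v^t\ge200\,(1/24-4\kappa)>4,$$

which is impossible in $X$.

Abandonment therefore requires fewer than $M/3$ zeros among $M-2$ fair coins that are independent of the past. Since $M\ge200/\sqrt{\tau_{T_\nu}}$, Chebyshev's inequality completes the proof. □

After the restart, the state is $x=0$, $\xi=(\gamma^0,0)$. The oracle answers the next iteration with zeros. By (18), its query points have $|v|\le3\theta\sqrt{\tau_t}\le1/4$. These answers are therefore valid, and the next cycle can begin.

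All answers have norm at most $L+1$, so the problem is admissible. Choose $T_\nu$ so large that cycle $\nu$ is abandoned with probability at most $\alpha2^{-\nu}$. With probability at least $1-\alpha$, all cycles are completed.

On this event there are infinitely many restarts. By (18), $|v^s|\ge2-4\theta\sqrt{\tau_t}$ just before each of them, so $\limsup d(x^s,X^*)=1$. Finally, the stopping rule of stage 2, (18), and the monotonicity of $m_s$ give $\sqrt{m_s}\|H^s\|\le5\theta\le\alpha$ from the start of the first stage 2 onwards. □

If $\tau_s/\rho_s$ is bounded, this example satisfies every hypothesis of theorem 2 of [9] except (2), once the unused steps are defined by $\lambda_{sl}=1/l$ for $l>k_s$. In that theorem, (2) therefore cannot be weakened to $\rho_s\|H^s\|=O(\sqrt{\varepsilon_s})$, however small the constant.

**COROLLARY**

*Let (3) hold. With the inner steps (5), algorithm 1 converges a.s. to $X^*$ on every admissible problem if and only if $\{\tau_s/k_s\}$ satisfies condition P. If this condition fails, no nonincreasing inner steps with the same $\rho_s,\tau_s,k_s$ give such convergence. The condition holds if*

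$$k_s/(s\tau_s\ln\ln s)\to\infty,$$

*and it fails if this ratio is bounded, in particular if $k_s$ is bounded.*

*Proof*

The first two claims follow from theorems 1 and 2, since $\beta_s\le8\tau_s/k_s$ for the steps (5). If the ratio tends to infinity, then $\sum_{s\in I_j}\tau_s/k_s=o(1/\ln j)$, and the series in condition P converges for every $c$. If the ratio is bounded, then this sum is at least $c/\ln j$ for some $c>0$ and all large $j$. For that $c$, the series dominates a tail of $\sum1/j$. □

The same construction shows that hypothesis (2) requires much longer loops than convergence does.

**THEOREM 3**

*Let (3) hold. If (2) holds on every admissible problem, then $\sum_{s\in I_j}1/k_s\to0$. Consequently, $s^{-2}\sum_{r\le s}k_r\to\infty$.*

*Proof*

Suppose that the first conclusion is false. Choose the active parity so that $\sum_{s\in J_j}1/k_s\ge c$ for infinitely many $j$. Use problem (12) with $\kappa=1$, and with the same $L$ and initial iteration as above. Wait until a large inactive index $T$, so that $h^T=0$. Then run stage 2 with no stopping level. Abandon it if a partial sum of either $z_s$ or $\gamma^sz_s$ exceeds $1/8$ in absolute value.

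Before abandonment, summation by parts gives

$$\rho_s|h^s|=\Big|\sum_{T\le r<s,\ r\text{ active}}\frac{\rho_s}{\rho_r}\gamma^rz_r\Big|\le\frac14.$$

The answers are therefore valid, as in lemma 5. For large $T$, the stage lasts forever with probability at least $1-128\sum_{s\ge T}\tau_s^2>0$.

By (13), $\Sigma_j^2\ge c\tau_{2^j}$ for infinitely many $j$. Since $EZ_j^4\le3\Sigma_j^4$, the Paley–Zygmund inequality gives $\Pr(|Z_j|\ge\Sigma_j/2)\ge3/16$. By independence, almost surely $|Z_j|\ge c\sqrt{\tau_{2^j}}$ infinitely often.

If the stage lasts forever, each such large $j$ gives $\rho_s|h^s|\ge c\tau_s$ at $s=2^j$ or at $s=2^{j+1}$. If this index is inactive, pass to the next one, where $h$ is the same. At active indices $\|H^s\xi^s\|=|h^s|$, so (2) fails with positive probability. This proves the first conclusion.

The second follows from $\sum_{s\in I_j}k_s\ge4^j\big/\sum_{s\in I_j}k_s^{-1}$. □

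Theorem 1 does not contain the theorem of [9], which allows random $\rho_s$ and imposes a different condition on $X$. The oracle in theorems 2 and 3 is unbiased but depends on the past, as the model of [9] permits. We have not determined whether shorter loops suffice when the quasigradients come from independent, identically distributed samples.
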